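# SHARP FINITE-LENGTH RATE-DISTORTION FORMULA FOR TIME-VARYING AUTOREGRESSIVE GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*We compare the $N$th-order rate-distortion function of a scalar Gaussian time-varying autoregressive (TVAR) process of fixed order with reverse water-filling over its $N$ instantaneous spectra, corrected for unstable roots. For bounded coefficients and a bounded water level, the difference is at most $C(1+S_N)/N$, where $S_N$ is a squared discrete $H^{1/2}$ seminorm of the coefficient sequence. Neither stability nor continuity is assumed. For $\alpha$-Hölder coefficients and a distortion at which the limiting curve is strictly decreasing, the difference is $O(N^{-2\alpha})$ if $\alpha<1/2$, $O(N^{-1}\log N)$ if $\alpha=1/2$, and $\kappa/N+o(1/N)$ if $\alpha>1/2$. The constant $\kappa$ consists of two endpoint terms and a line integral along the coefficient path. All three orders are attained by second-order processes that are stable at every instant.*

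## 1. INTRODUCTION

The mean-squared error rate-distortion function of a stationary Gaussian source is given by reverse water-filling over its spectrum [1]. Gray [2] treated autoregressive sources with constant coefficients, stable or not. Hashimoto and Arimoto [3] showed that roots outside the unit circle add a term to the stationary formula, and the two descriptions were reconciled in [4]. Wu [5, Theorem II] stated a water-filling formula in time and frequency for the limit $N\to\infty$ of a TVAR source. That formula has no error estimate. It also omits the unstable roots, because its derivation applies an eigenvalue distribution theorem to a function that is unbounded at zero.

Finite-length results are available for constant coefficients. Tian and Kostina [6] analyzed first-order sources. Taşçı and Kostina [7] recently proved that the $N$th-order function $R_N(D)$ is within $O(1/N)$ of its limit for general constant coefficients, including infinite memory. Under regularity conditions, they also identified $R_N(D)$ as the leading term of the optimal finite-length coding rate.

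For varying coefficients the relevant matrices are those of Kac, Murdock and Szegő [8]. Two-term expansions of their determinants are due to Mejlbo and Schmidt [9] and to Ehrhardt and Shao [10], whose constant already depends on the whole path. Bourget, Alvarez Loya and McMillen [11] survey these results and extend them to analytic test functions. Those expansions assume differentiable coefficients and a test function that is analytic around the spectrum. The second assumption fails in water-filling, where the test function has a singularity at the water level. Rough coefficients have been studied for differential operators, for example in [12].

In this paper we prove a nonasymptotic form of Wu's formula for arbitrary bounded coefficient sequences of fixed order (Theorem II). For Hölder coefficients and nondegenerate distortions we find the optimal order of the error and, above exponent $1/2$, its exact leading term (Theorems III and IV). These results follow from a trace estimate that allows the water level to lie anywhere in the spectrum (Theorem I). The $H^{1/2}$ seminorm that governs it is a counterpart, in the time variable, of the frequency condition in the strong Szegő theorem [13].

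## 2. PRELIMINARY REVIEW FOR THE *R*(*D*) FUNCTION

For a random vector $x\in\mathbb R^N$, let $R_N(D)$ be the infimum of $I(x;y)/N$ over reproductions $y$ with mean-squared error at most $D$ per letter. Logarithms are natural. If $x$ is Gaussian and its inverse covariance matrix has eigenvalues $\mu_1,\dots,\mu_N$, then [1]

$$D=\frac1N\sum_j\min\Big(\theta,\frac1{\mu_j}\Big),\qquad R_N(D)=\frac1{2N}\sum_j\log^+\frac1{\theta\mu_j}.\tag{1}$$

We use the dual form of Eq. (1). For $E>0$, which plays the role of $1/\theta$, put

$$\varphi(\zeta)=\frac12\Big(\log\frac\zeta E+\frac E\zeta-1\Big),\qquad f(x)=\begin{cases}\varphi(x),&x>E,\\0,&x\le E.\end{cases}$$

The derivative $f'(x)=(x-E)_+/(2x^2)$ is Lipschitz, but $f''$ jumps at $E$. We have

$$\lambda_E(\mu):=\tfrac12\log^+\frac E\mu+\tfrac12\min\Big(1,\frac E\mu\Big)=\tfrac12(1+\log E-\log\mu)+f(\mu).\tag{2}$$

This function is concave in $E$, with derivative $\frac12\min(1/E,1/\mu)$. Hence Eq. (1) is equivalent to

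$$R_N(D)=\sup_{E>0}\big[L_N(E)-ED/2\big],\qquad L_N(E)=\frac1N\sum_j\lambda_E(\mu_j).\tag{3}$$

For $a=(a_0,\dots,a_M)\in\mathbb R^{M+1}$, define

$$g_a(\omega)=\Big|\sum_{m=0}^Ma_me^{-im\omega}\Big|^2,\qquad F(a)=\frac1{2\pi}\int_{-\pi}^{\pi}f(g_a(\omega))\,d\omega .$$

When $a_0\ne0$, let $\rho_1,\dots,\rho_M$ be the roots of $\sum_m a_m\rho^{M-m}$, and put $h(a)=\sum_k\log^+|\rho_k|$ and $\ell(a)=F(a)-\log|a_0|$. Jensen's formula and Eq. (2) give

$$\frac1{2\pi}\int_{-\pi}^\pi\lambda_E(g_a)\,d\omega+h(a)=\tfrac12(1+\log E)+\ell(a).\tag{4}$$

## 3. *R*(*D*) FUNCTION FOR THE GAUSSIAN TVAR PROCESS

### 3.1 The model and its frozen approximation

Let $M\ge1$ and

$$\sum_{m=0}^Ma_m(t)\,x_{t-m}=z_t,\qquad t=1,\dots,N,\tag{5}$$

where $x_t=0$ for $t\le0$ and the $z_t$ are independent standard Gaussian variables. We assume throughout that $a_0(t)\ne0$ and $|a(t)|\le K$ in Euclidean norm. The model of [5] is the case $a(t)=\mathbf a(t/N)$ for a path $\mathbf a$ on $[0,1]$ with constant leading coefficient $1/\sigma_z$. Equation (5) also allows a varying innovation variance.

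Freezing the coefficients at each instant gives the curve $\bar R_N$ defined by

$$\begin{aligned}\bar D_\theta&=\frac1N\sum_{t=1}^N\frac1{2\pi}\int_{-\pi}^\pi\min\Big(\theta,\frac1{g_{a(t)}}\Big)d\omega,\\ \bar R_N(\bar D_\theta)&=\frac1N\sum_{t=1}^N\Big[\frac1{4\pi}\int_{-\pi}^\pi\log^+\frac1{\theta g_{a(t)}}\,d\omega+h(a(t))\Big].\end{aligned}\tag{6}$$

For a path $\mathbf a$, define $D_\theta$ and $R(D_\theta)$ by replacing the average over $t$ with $\int_0^1dr$ and $a(t)$ with $\mathbf a(r)$. Without the term $h$, this is Wu's formula. Let $\bar L_N(E)$ and $L(E)$ be the corresponding averages of Eq. (4). Then $\bar R_N$ and $R$ are obtained from them as in Eq. (3), with the supremum attained at $E=1/\theta$.

Write Eq. (5) as $z=A_Nx$. The inverse covariance matrix $A_N^TA_N$ has the same eigenvalues as $G_N=A_NA_N^T$, and its determinant is $\prod_ta_0(t)^2$. Using this exact determinant, as in [2], we obtain from Eqs. (2) and (4)

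$$N\big(L_N(E)-\bar L_N(E)\big)=\Delta_N(E):=\operatorname{Tr}f(G_N)-\sum_{t=1}^NF(a(t)).\tag{7}$$

Extend the coefficients by $a(t)=a(1)$ for $t<1$ and $a(t)=a(N)$ for $t>N$. Put

$$d_n(t)=a(t+n)-a(t),\qquad q(n)=\sum_{t\in\mathbb Z}|d_n(t)|^2,\qquad S_N=\sum_{n=1}^N\frac{q(n)}{n^2}.\tag{8}$$

With $\langle n\rangle=1+|n|$, boundedness of the coefficients gives

$$\sum_{n\in\mathbb Z}\langle n\rangle^{-2}\sum_{t=1}^N|d_n(t)|^2\le C(1+S_N).\tag{9}$$

Fix an upper bound $\Theta$ for the water level. Unless stated otherwise, constants depend only on $M,K,\Theta$. In statements about a fixed path they may also depend on the path.

All self-adjoint operators to which $f$ is applied have spectrum in $[0,B]$, where $B=(M+1)^2K^2$. Since $f$ vanishes there when $E\ge B$, our estimates need only treat $1/(2\Theta)\le E\le B$.

### 3.2 Resolvent estimates

Write $\zeta=E+i\eta$ and

$$\mathcal I[X]=\frac1\pi\operatorname{Re}\int_0^\infty\varphi(\zeta)X(\zeta)\,d\eta .$$

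The function $\varphi$ has a double zero at $E$ and grows logarithmically. Its Taylor coefficients at $E$ are real. Therefore

$$|\varphi(\zeta)|\le C\eta^2,\qquad\int_0^\infty\Big(\frac{|\varphi(\zeta)|}{\eta^2}+\frac{|\operatorname{Im}\varphi(\zeta)|}{\eta^3}\Big)d\eta\le C.\tag{10}$$

Cauchy's formula in the half-plane $\operatorname{Re}\zeta>E$ gives, for $x\ge0$,

$$f(x)=\mathcal I\big[(x-\zeta)^{-1}+\zeta^{-1}\big],\qquad f'(x)=-\mathcal I\big[(x-\zeta)^{-2}\big].\tag{11}$$

By the resolvent identity and Eq. (10), it follows that in trace norm

$$\|f(X)-f(Y)\|_1\le C\|X-Y\|_1\tag{12}$$

for self-adjoint $X,Y$ with spectra in $[0,B]$. We also have, for all real $x_1,x_2,x_3$,

$$\int_0^\infty\Big|\operatorname{Re}\frac{\varphi(\zeta)}{(x_1-\zeta)(x_2-\zeta)(x_3-\zeta)}\Big|\,d\eta\le C.\tag{13}$$

Indeed, the contribution of $\operatorname{Im}\varphi$ is bounded by Eq. (10). Each term in the real part of the triple product contains a factor $\operatorname{Re}(x_j-\zeta)^{-1}$, whose modulus has integral at most $\pi/2$. The other two factors are at most $1/\eta$ each, and they are cancelled by $|\varphi|\le C\eta^2$.

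For $|a|\le K$ define

$$u_k(n)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\cos n\omega}{(g_a(\omega)-\zeta)^k}\,d\omega,\qquad u=u_1 .$$

The following bounds hold however degenerate the crossing of $g_a$ with the level $E$ may be.

**Lemma 1.** Let $\epsilon=\max|g_a-E|$ and $\tilde\eta=\min(\eta,1)$. Then:

(a) $|u(n)|\le C\big[\eta\langle n\rangle(1+\tilde\eta\langle n\rangle)\big]^{-1}$ for all $n$;

(b) $|u(n)|\le M\epsilon/(\eta^2|n|)$ for $n\ne0$;

(c) $\int_0^\epsilon\eta|u(0)|^2d\eta\le C$;

(d) $\int_0^\infty\eta^{2k-1}|u_k(n)|^2d\eta\le C/n^2$ for $n\neq0$ and $k=1,2$.

*Proof.* Since $g_a$ has at most $2M$ intervals of monotonicity on the circle, $\int|g_a'||g_a-\zeta|^{-2}d\omega\le2\pi M/\eta$. One and two integrations by parts give $|u(n)|\le C/(\eta|n|)$ and $|u(n)|\le C/(\eta n)^2$. With $|u(0)|\le1/\eta$, this proves (a). One integration by parts and Bernstein's inequality $|g_a'|\le M\epsilon$ give (b).

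Put $p=g_a-E$. If $p\equiv0$, then (c) and (d) are trivial. Otherwise

$$p(\omega)=c\,e^{-iM\omega}\prod_j(e^{i\omega}-\xi_j),$$

with at most $2M$ factors. Let $\delta(\omega)$ be the distance on the circle from $\omega$ to the set consisting of $0$ and the arguments of the nonzero $\xi_j$. Then $|e^{i\omega}-\xi_j|\ge(1+|\xi_j|)\delta(\omega)/\pi$, so

$$|p|\ge\epsilon(\delta/\pi)^{2M},\qquad|p'/p|\le C/\delta,\qquad|p''/p|\le C/\delta^2.\tag{14}$$

By Minkowski's inequality, the square root of the integral in (c) is at most the mean of $[\frac12\log(1+\epsilon^2/p^2)]^{1/2}$. This mean is bounded by Eq. (14).

For (d), set $U_x(\eta)=\eta^k(x-i\eta)^{-k}$ and take norms in $L^2((0,\infty),d\eta/\eta)$. For $x\ne0$, scaling gives

$$\|\partial_xU_x\|\le C/|x|,\qquad\|\partial_x^2U_x\|\le C/x^2,\qquad\|U_x-U_{-x}\|\le C.$$

In particular, $\|U_x-U_y\|\le C(1+|\log|x/y||)$. With $\tau=\pi/|n|$ we have

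$$\eta^ku_k(n)=\frac1{8\pi}\int_{-\pi}^\pi e^{in\omega}\big(2U_{p(\omega)}-U_{p(\omega+\tau)}-U_{p(\omega-\tau)}\big)\,d\omega .$$

Where $\delta(\omega)\ge2\tau$, Eq. (14) bounds the norm of the second difference by $C\tau^2/\delta(\omega)^2$. The integral over this set is at most $C\tau$.

Where $\delta(\omega)<2\tau$, comparing the factors of $p$ one at a time bounds the norm by

$$C\sum_{\omega'\in\{\omega,\,\omega\pm\tau\}}\Big(1+\log\Big(1+\frac{\pi\tau}{\delta(\omega')}\Big)\Big).$$

Here $\delta(\omega')<3\tau$, so this integral is also at most $C\tau$. Minkowski's inequality proves (d). ∎

Next define

$$w_a(n,m)=-\mathcal I[u(n)u(m)],\qquad\gamma_k(a)=\frac1{2\pi}\int_{-\pi}^\pi f'(g_a(\omega))\cos k\omega\,d\omega .$$

The weight $w_a$ is symmetric and is even in each argument.

**Lemma 2.** For $|a|,|b|\le K$ and $|n-m|\le M$,

$$|w_a(n,m)|\le C\langle n\rangle^{-3},\qquad|w_a(n,m)-w_b(n,m)|\le C\langle n\rangle^{-2}|a-b| .$$

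Moreover, $\sum_nw_a(n,n+k)=\gamma_k(a)$.

*Proof.* The first bound follows from Lemma 1(a) and Eq. (10).

A partial derivative of $u(n)$ with respect to $a$ is a combination of the $u_2(n+l)$, $|l|\le M$, with bounded real coefficients. If $|n|>2M$, Lemma 1(d) and the Cauchy–Schwarz inequality give

$$\int_0^\infty|\varphi|\,|\partial_a(u(n)u(m))|\,d\eta\le C/n^2 .$$

If $|n|\le2M$, the derivative is an average of triple products with bounded real weights, so Eq. (13) applies. Integrating along the segment from $a$ to $b$ proves the second bound.

Finally, $\sum_nu(n)u(n+k)=u_2(k)$, and Eq. (11) gives the identity. ∎

The last lemma is a square-summed version of the dyadic argument for Young's integral [14].

**Lemma 3.** Let $\chi$ be a vector field with Lipschitz constant $c_1$ and supremum norm $c_0$ on the range of $a(\cdot)$. Then

$$\Big|\sum_{t=1}^{N-1}\chi(a(t))\cdot d_1(t)\Big|\le C(c_1S_N+c_0).$$

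*Proof.* Put $P_n=n^{-1}\sum_{t\in\mathbb Z}\chi(a(t))\cdot d_n(t)$. The required sum is $P_1$, and

$$|P_{2n}-P_n|=\frac1{2n}\Big|\sum_t\big(\chi(a(t))-\chi(a(t+n))\big)\cdot d_n(t+n)\Big|\le\frac{c_1q(n)}{2n}.$$

Averaging $q(n)\le2q(j)+2q(n-j)$ over $1\le j\le n$ gives $q(n)\le(4/n)\sum_{j\le n}q(j)$. Hence the sum of $q(n)/n$ over powers of two $n\le N$ is at most $CS_N$. For the power of two in $(N/2,N]$ we have $|P_n|\le6Kc_0$. ∎

### 3.3 Distribution of the eigenvalues

Define a bounded Lipschitz vector field $\beta$ on $\{|a|\le K\}$, and its sum along the coefficients, by

$$\beta_m(a)=\sum_{l=0}^M(m-l)\,\gamma_{m-l}(a)\,a_l,\qquad Y_N=\sum_{t=1}^{N-1}\beta(a(t))\cdot d_1(t).\tag{15}$$

Let $T_a=(a_{t-t'})_{t,t'\ge1}$ be the semi-infinite lower triangular Toeplitz matrix, with $a_m=0$ outside $0\le m\le M$. Put

$$B^+(a)=\sum_{t\ge1}\big[f(T_aT_a^T)(t,t)-F(a)\big],\qquad B^-(a)=\sum_{t\ge1}\big[f(T_a^TT_a)(t,t)-F(a)\big].$$

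Both series converge absolutely, by the trace-norm argument in Step 1 below. For a path that is Hölder of exponent greater than $1/2$, set

$$\kappa(E)=B^+(\mathbf a(0))+B^-(\mathbf a(1))+\int_0^1\beta(\mathbf a(r))\cdot d\mathbf a(r).\tag{16}$$

The integral exists in the Riemann–Stieltjes sense [14].

**Theorem I. Eigenvalue distribution with remainder**

Let $E\ge1/(2\Theta)$.

(i) We have $|\Delta_N(E)|\le C(1+S_N)$. More generally, for any partition of $\{1,\dots,N\}$ into intervals $I$, we have $|\Delta_N(E)|\le C\sum_I(1+S_I)$, where $S_I$ is Eq. (8) formed from the coefficients on $I$ alone.

(ii) If $a(t)=\mathbf a(t/N)$ and $\mathbf a$ is $\alpha$-Hölder with $\alpha>1/2$, then $\Delta_N(E)\to\kappa(E)$ uniformly in $E\ge1/(2\Theta)$.

(iii) If $M=2$, $0.4\le E\le0.6$, and all $a(t)$ lie in $\Omega=\{a_0=1,\ |a_1|\le0.1,\ |a_2|\le0.1\}$, then $|\Delta_N(E)-Y_N|\le C(1+q(1))$.

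*Proof.* In case (ii) we may assume $\alpha<1$, and then $|d_n(t)|\le C(|n|/N)^\alpha$.

*Step 1: the ends.* On $\ell^2(\mathbb Z)$, let $A(t,t')=a_{t-t'}(t)$ and $H=AA^T$. With $c_k(a,b)=\sum_ma_mb_{m+k}$,

$$H(t,t')=c_{t'-t}(a(t),a(t')).$$

Let $\Pi$ project onto the coordinates $1,\dots,N$. Let $\tilde H$ be the direct sum of $G_N$ and the compression of $H$ to the other coordinates. The difference $\tilde H-H$ has bounded entries and is supported on indices within $M$ of the two ends. By Eq. (12), the quantity

$$B_N=\operatorname{Tr}f(G_N)-\sum_{s=1}^Nf(H)(s,s)=\operatorname{Tr}\Pi\big(f(\tilde H)-f(H)\big)\Pi$$

satisfies $|B_N|\le C$.

We have $B_N=\mathcal I[b_N]$, where

$$b_N(\zeta)=\operatorname{Tr}\Pi\big((\tilde H-\zeta)^{-1}-(H-\zeta)^{-1}\big)\Pi,\qquad|b_N|\le C\eta^{-2}.$$

For $|\zeta|>B$, expand $b_N$ in powers of $1/\zeta$. Its coefficients are, up to sign, $\operatorname{Tr}\Pi(\tilde H^j-H^j)\Pi$. They are bounded by $CjB^{j-1}$, and each depends only on a bounded number of entries near the two ends.

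In case (ii), the entries of $G_N$ near the left end converge to those of $T_aT_a^T$ with $a=\mathbf a(0)$. Near the right end, after reversing indices, they converge to those of $T_a^TT_a$ with $a=\mathbf a(1)$. The entries of $H$ converge to those of the corresponding convolution operators.

Thus, for $|\zeta|>B$, the function $b_N$ converges to the sum of the two analogous half-line resolvent traces. Vitali's theorem extends this to locally uniform convergence in the upper half-plane. By Eq. (10) and dominated convergence,

$$B_N\to B^+(\mathbf a(0))+B^-(\mathbf a(1))\quad\text{uniformly in }E.\tag{17}$$

*Step 2: freezing at one instant.* Fix $s\in\{1,\dots,N\}$, and take $u$ and $w$ at $a=a(s)$. Let $H_s$ be the convolution operator with symbol $g_a$. Put $V=H-H_s$ and $\mathcal G=(H-\zeta)^{-1}$, and let $\mathbf u$ be the vector with $\mathbf u(s+n)=u(n)$. Two applications of the resolvent identity give

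$$\mathcal G(s,s)-u(0)=-\mathbf u^TV\mathbf u+Q,\qquad Q=(V\mathbf u)^T\mathcal G\,(V\mathbf u).\tag{18}$$

Consequently $f(H)(s,s)-F(a(s))=I_s+J_s$, where

$$I_s=\sum_{n,m}w_a(n,m)V(s+n,s+m),\qquad J_s=\mathcal I[Q].$$

Thus $\Delta_N=B_N+\sum_s(I_s+J_s)$.

*Step 3: the remainder $J_s$.* Let $v(n)$ be the norm of column $s+n$ of $V$, and put $\sigma_s=\sum_nv(n)^2\langle n\rangle^{-2}$. Since $v(n)\le C\sum_{|m-n|\le M}|d_m(s)|$, Eq. (9) gives $\sum_s\sigma_s\le C(1+S_N)$.

Write $V\mathbf u=u(0)y+y'$, where $y$ is column $s$ of $V$. Then $\|y\|^2\le\sigma_s$. Because $V$ is banded,

$$\|y'\|^2\le C\sum_{n\ne0}v(n)^2|u(n)|^2 .$$

By Lemma 1(d) and (b),

$$\int_0^\infty\eta\|y'\|^2d\eta\le C\sigma_s,\qquad\|y'\|\le C\epsilon\,\eta^{-2}\sigma_s^{1/2}.\tag{19}$$

We bound the three terms of $Q=y'^T\mathcal Gy'+2u(0)y^T\mathcal Gy'+u(0)^2y^T\mathcal Gy$, using $\|\mathcal G\|\le1/\eta$.

The first contributes at most $C\sigma_s$, by Eqs. (10) and (19).

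The second contributes at most $C\|y\|\int_0^\infty\eta|u(0)|\|y'\|\,d\eta$. On $(0,\epsilon)$, use the Cauchy–Schwarz inequality, Lemma 1(c) and the first bound in Eq. (19). On $(\epsilon,\infty)$, use $\eta|u(0)|\le1$ and the second bound. The result is at most $C\sigma_s$.

By the spectral theorem, the third term is an integral of triple products against a positive measure of mass $\|y\|^2$. By Eq. (13), it contributes at most $C\sigma_s$. Hence

$$\sum_s|J_s|\le C(1+S_N).\tag{20}$$

In case (ii) we have $v(n)\le C(\langle n\rangle/N)^\alpha$, and Lemma 1(a) gives

$$\|V\mathbf u\|^2\le CN^{-2\alpha}\eta^{-2}\tilde\eta^{1-2\alpha},\qquad|\mathbf u^TV\mathbf u|\le CN^{-\alpha}\eta^{-2}.$$

Put $\eta_0=N^{-3/4}$. For $\eta\ge\eta_0$, use $|Q|\le\|V\mathbf u\|^2/\eta$. For $\eta<\eta_0$, use $|Q|\le2/\eta+|\mathbf u^TV\mathbf u|$, which follows from Eq. (18). This yields

$$\sum_s|J_s|\le C\big[(N\eta_0)^{1-2\alpha}+N\eta_0^2+N^{1-\alpha}\eta_0\big]\to0.\tag{21}$$

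*Step 4: the term $I_s$.* With $a=a(s)$ and $d_n=d_n(s)$,

$$V(s+n,s+n+k)=c_k(d_n,a)+c_k(a,d_{n+k})+c_k(d_n,d_{n+k}).$$

By Lemma 2, the last term contributes to $\sum_sI_s$ at most

$$\mathcal E_1=C\sum_n\langle n\rangle^{-3}\sum_{s=1}^N|d_n(s)|^2 .$$

The two linear terms contribute equally, because $w_a$ is symmetric and $c_k(a,b)=c_{-k}(b,a)$. Also, $w_a(n,n+k)$ is unchanged by the substitution $n\mapsto-n-k$. Their total is therefore

$$\sum_{|k|\le M}\sum_nw_a(n,n+k)\,c_k(d_n+d_{-n-k},a).$$

Now use the identity

$$d_n(s)+d_{-n-k}(s)=d_{-k}(s)+\big[d_n(s)-d_n(s-n-k)\big].\tag{22}$$

By Lemma 2, the first term on the right gives $\sum_k\gamma_k(a(s))\,c_k(d_{-k}(s),a(s))$. Write $d_{-k}(s)$ as a signed sum of $|k|$ increments $d_1$. In each resulting sum over $s$, shift the index by at most $M$. Since $\gamma_k$ is Lipschitz, the sum over $s$ equals

$$-\sum_{t=1}^{N-1}\sum_kk\,\gamma_k(a(t))\,c_k(d_1(t),a(t))=Y_N$$

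up to an error of at most $\mathcal E_2=C\big(q(1)+\sup_t|d_1(t)|\big)$.

For the bracket in Eq. (22), sum by parts in $s$ with shift $n+k$. The linear functional $w_a(n,n+k)c_k(\cdot,a)$ has norm $O(\langle n\rangle^{-3})$ and Lipschitz constant $O(\langle n\rangle^{-2})$ in $a$. There are at most $2|n+k|$ boundary terms. The total is therefore at most

$$\mathcal E_3=C\sum_n\frac{\sup_t|d_n(t)|}{\langle n\rangle^2}+C\sum_{|k|\le M}\sum_n\sum_{s=1}^N|d_n(s)|\min\Big(\frac{|d_{n+k}(s)|}{\langle n\rangle^2},\frac1{\langle n\rangle^3}\Big).$$

By Eq. (9), $\mathcal E_1+\mathcal E_2+\mathcal E_3\le C(1+S_N)$.

In case (ii), $\mathcal E_1$, $\mathcal E_2$ and the first sum in $\mathcal E_3$ are $O(N^{1-2\alpha}+N^{-\alpha})$. Splitting the second sum at $|n|=N^{3/4}$ bounds it by $C(N^{(1-2\alpha)/4}+N^{-1/2})$. All these errors tend to zero.

*Step 5: conclusion.* Lemma 3 gives $|Y_N|\le C(1+S_N)$, which proves the first claim of (i). Making $A_N$ block diagonal changes $G_N$ by a bounded trace norm per cut. By Eq. (12),

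$$\Big|\Delta_N-\sum_I\Delta_I\Big|\le C\,\#\{I\},\tag{23}$$

where $\Delta_I$ is Eq. (7) for the coefficients on $I$. This proves the second claim.

In case (ii), Young's estimate [14] shows that $Y_N$ differs from the integral in Eq. (16) by $O(N^{1-2\alpha})$, uniformly in $E$. Equations (17) and (21) and Step 4 complete the proof of (ii).

In case (iii), $\|A-\mathrm{Id}\|\le0.2$, so $H\ge0.64$. Likewise $g_a\ge0.64$ on $\Omega$. Hence $\|\mathcal G\|\le C/(1+\eta)$, and shifting the $\omega$ contour gives $|u_k(n)|\le Ce^{-c|n|}(1+\eta)^{-k}$ for $k=1,2$. It follows that $|J_s|\le C\sum_ne^{-c|n|}v(n)^2$. Both bounds of Lemma 2 also hold on $\Omega$ with exponential decay. The errors in Steps 3 and 4 are then at most $C(1+\sum_ne^{-c|n|}q(n))$. Since $q(n)\le n^2q(1)$, this proves (iii). ∎

### 3.4 The rate-distortion function

**Theorem II. Nonasymptotic rate-distortion formula**

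Let $x_1,\dots,x_N$ satisfy Eq. (5), with $|a(t)|\le K$ and $a_0(t)\neq0$. For every $0<\theta\le\Theta$ and $D=\bar D_\theta$,

$$\big|R_N(D)-\bar R_N(D)\big|\le C(M,K,\Theta)\,\frac{1+S_N}N.\tag{24}$$

The factor $1+S_N$ may be replaced by $\sum_I(1+S_I)$ for any partition into intervals.

If $a(t)=\mathbf a(t/N)$, where $\mathbf a$ is Riemann integrable and $\inf|\mathbf a_0|>0$, then $R_N(D_\theta)\to R(D_\theta)$ for every $\theta>0$. The error is $O(1/N)$ if $\mathbf a$ is Lipschitz on each of finitely many intervals that partition $[0,1]$.

*Proof.* Let $e$ be the supremum of $|L_N-\bar L_N|$ over $E\ge1/(2\Theta)$. Put $\Psi(E)=L_N(E)-ED/2$ and $E_*=1/\theta$. Then

$$\Psi(E_*)\ge\bar R_N(D)-e,\qquad\Psi(E)\le\bar R_N(D)+e\quad\text{for }E\ge E_*/2 .$$

For $0<E<E_*/2$, put $\tau=1-2E/E_*\in(0,1)$. Concavity gives

$$\Psi(E)\le(1+\tau)\Psi(E_*/2)-\tau\Psi(E_*)\le\bar R_N(D)+3e .$$

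Thus $|R_N(D)-\bar R_N(D)|\le3e$. Equation (7) and Theorem I(i) give Eq. (24) and its partition form.

For a Riemann integrable path, $q(1)=o(N)$. For $n\le N$ we have $q(n)\le\min(n^2q(1),8K^2N)$, so dominated convergence gives $S_N=o(N)$. The functions $\ell$ are Lipschitz on the range of the path, uniformly in $E\ge1/(2\Theta)$. Hence $\bar L_N\to L$ uniformly on that half-line. Repeating the concavity argument with $L$ in place of $\bar L_N$ proves convergence.

For a piecewise Lipschitz path, each piece has $S_I=O(1)$, and $\bar L_N-L=O(1/N)$ uniformly. This gives the last claim. ∎

It follows that the formula in [5] is correct for such a path exactly when $\int_0^1h(\mathbf a(r))\,dr=0$. For example, if $x_t=2x_{t-1}+z_t$ and $D\le1/9$, then $R_N(D)=\frac12\log(1/D)$, and the formula without $h$ is too small by $\log2$. The limit alone can also be deduced from the first-order theorem of [8], [11] and the determinant argument of [2]. Our contribution is the bound (24) and the refinements below.

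**Theorem III. Convergence rate and exact second term**

Let $a(t)=\mathbf a(t/N)$, where $\mathbf a$ is $\alpha$-Hölder, $0<\alpha\le1$, and $\mathbf a_0$ never vanishes. Fix

$$0<D<D_{\max}:=\frac1{2\pi}\int_0^1\!\!\int_{-\pi}^\pi\frac{d\omega\,dr}{g_{\mathbf a(r)}(\omega)}\in(0,\infty],$$

and let $\theta$ solve $D_\theta=D$. Then

$$R_N(D)-\bar R_N(D)=\begin{cases}O(N^{-2\alpha}),&\alpha<1/2,\\ O(N^{-1}\log N),&\alpha=1/2,\\ \kappa(1/\theta)/N+o(1/N),&\alpha>1/2,\end{cases}\tag{25}$$

with $\kappa$ given by Eq. (16). If $\mathbf a$ is Lipschitz, then also

$$R_N(D)=R(D)+\frac1N\Big[\kappa(1/\theta)+\frac{\ell(\mathbf a(1))-\ell(\mathbf a(0))}2\Big]+o\Big(\frac1N\Big),\tag{26}$$

where $\ell$ is taken at $E=1/\theta$.

*Proof.* Since $D<D_{\max}$, the function $D_\theta$ is strictly increasing near $\theta$. So $L(E)-ED/2$ has the unique maximizer $1/\theta$. The concave functions $L_N$ and $\bar L_N$ converge locally uniformly to $L$. For large $N$, their dual problems therefore have maximizers $E_N$ and $\bar E_N$, both tending to $1/\theta$. By Eq. (7),

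$$\Delta_N(\bar E_N)\le N\big(R_N(D)-\bar R_N(D)\big)\le\Delta_N(E_N).\tag{27}$$

For $n\le N$ we have $q(n)\le CN(n/N)^{2\alpha}$. Hence, for $\alpha\le1/2$,

$$S_N\le C\nu_N,\qquad\nu_N=\begin{cases}N^{1-2\alpha},&\alpha<1/2,\\ \log N,&\alpha=1/2.\end{cases}\tag{28}$$

Theorem I(i) gives the first two cases of Eq. (25). Theorem I(ii) gives the third, because $\kappa$ is continuous as a uniform limit of continuous functions.

For a Lipschitz path, put $k_E(r)=\ell(\mathbf a(r))$, and let $\{\cdot\}$ denote the fractional part. Then

$$N(\bar L_N-L)(E)=\int_0^1\{Nr\}\,k_E'(r)\,dr\longrightarrow\tfrac12\big(k_E(1)-k_E(0)\big).$$

The convergence is locally uniform in $E$, since $E\mapsto k_E'$ is continuous into $L^1$. Applying the argument for Eq. (27) to $L_N$ and $L$ proves Eq. (26). ∎

### 3.5 Optimality

**Theorem IV. Sharpness of the three orders**

Let $M=2$, $\mathbf a_0\equiv1$ and $D=D_\theta$ with $\theta=2$.

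(i) For each $0<\alpha\le1/2$ there is an $\alpha$-Hölder path with $D<D_{\max}$, and a constant $c>0$, such that $R_N(D)-\bar R_N(D)\ge c\,\nu_N/N$ for infinitely many $N$.

(ii) There are two Lipschitz paths with the same endpoints, the same limiting curve $R$, and $D<D_{\max}$, for which the values of $\kappa(1/2)$ differ. In particular, one of these values is nonzero.

In both parts, all instantaneous roots lie inside the unit circle.

*Proof.* Let $0.4\le E\le0.6$. On $\Omega$ we have $g_a>E$, so $\beta$ is real analytic there. Put

$$\psi_1=f''(1)=E-\tfrac12,\qquad\psi_2=f'''(1)=1-3E .$$

Since $g_a-1=a_1^2+a_2^2+2a_1(1+a_2)\cos\omega+2a_2\cos2\omega$, Taylor expansion gives, up to cubic terms,

$$\gamma_1=\psi_1a_1+(\psi_1+\psi_2)a_1a_2,\qquad\gamma_2=\psi_1a_2+\tfrac12\psi_2a_1^2 .$$

By Eq. (15), $\beta_1=(1-a_2)\gamma_1$ and $\beta_2=2\gamma_2+a_1\gamma_1$. Therefore

$$\partial_1\beta_2-\partial_2\beta_1=(\psi_2+2\psi_1)a_1+O(a_1^2+a_2^2)=-Ea_1+O(a_1^2+a_2^2).$$

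Fix $0<b\le0.05$ so small that this curl is at most $-b/4$ at $a^*=(1,b,0)$, for all the values of $E$ considered.

Identify $(a_1,a_2)$ with $a_1+ia_2$. On $[0,1/2]$, take the path $b+\varepsilon W(2r)$, where $W$ is specified below and $\varepsilon\sup|W|\le0.05$. On $[1/2,1]$, continue linearly to $(1,\frac12,0)$. Throughout, $|a_1|+|a_2|\le1/2$, so the roots lie inside the unit circle. At $r=1$ we have $\max_\omega1/g=4>\theta$, so $D<D_{\max}$.

For (ii), take $W(x)=e^{2\pi ix}$ and $W(x)=e^{-2\pi ix}$. These paths have the same endpoints and the same curve $R$. For small $\varepsilon$, their line integrals differ, by Green's theorem.

For (i), take the $\alpha$-Hölder Weierstrass function

$$W(x)=\sum_{j\ge0}\Lambda^{-\alpha j}e^{-2\pi i\Lambda^jx},$$

where $\Lambda\ge4$ is an integer. Let $n=\Lambda^J$, $N=2n$ and $y_t=\varepsilon W(t/n)$. The terms with $j\ge J$ are constant on this grid. Put

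$$X=n\sum_{j<J}\Lambda^{-2\alpha j}\sin(2\pi\Lambda^{j-J}).$$

Then $X\ge4\sum_{j<J}\Lambda^{(1-2\alpha)j}\ge c_\Lambda\nu_N$. Orthogonality of the exponentials, together with $4\sin^2x=2\tan x\,\sin2x$, gives

$$\sum_{t=1}^n\operatorname{Im}(\bar y_ty_{t+1})=-\varepsilon^2X,\qquad\sum_{t=1}^n|y_{t+1}-y_t|^2\le2\tan(\pi/\Lambda)\,\varepsilon^2X.\tag{29}$$

Cut the block at $t=n$, using Eq. (23). The second half is Lipschitz and contributes $O(1)$ to $\Delta_N$. By Theorem I(iii) and Eq. (29), the first half contributes $Y_n+O(1+\varepsilon^2X/\Lambda)$, with a constant independent of $\Lambda$ and $\varepsilon$.

Expand $\beta$ about $a^*$. In the constant and linear terms, close the loop by adding the increment from $y_n$ to $y_{n+1}=y_1$, at a cost of $O(1)$. The constant term then sums to zero. The symmetric part of the linear term is $O(\sum|y_{t+1}-y_t|^2)$. The antisymmetric part equals half the curl times the first sum in Eq. (29), so it is at least $b\varepsilon^2X/8$.

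The nonlinear remainder has Lipschitz constant at most $C_\Lambda\varepsilon$ on the path, and $S_n\le C_\Lambda\varepsilon^2\nu_N$. By Lemma 3, it contributes at most $C_\Lambda\varepsilon^3\nu_N+O(1)$ in absolute value. Altogether, uniformly for $0.4\le E\le0.6$,

$$\Delta_N(E)\ge\Big(\frac b8-\frac C\Lambda\Big)\varepsilon^2X-C_\Lambda\varepsilon^3\nu_N-O(1).$$

Choose first $\Lambda$ large and then $\varepsilon$ small. Then $\Delta_N(E)\ge c\,\nu_N$ for all large $J$. Since $\bar E_N\to1/2$, Eq. (27) proves (i). ∎

## 4. SUMMARY AND CONCLUSIONS

For a scalar Gaussian TVAR source with bounded coefficients, time-frequency water-filling with the unstable-root term approximates $R_N(D)$ to within $C(1+S_N)/N$ at bounded water levels. This holds through unit roots, explosive intervals and jumps.

For Hölder paths and $D<D_{\max}$, the exponent $1/2$ is the exact threshold above which the error is always $O(1/N)$. Above it the leading error is given by Eq. (16), and it can depend on the direction in which the coefficients traverse a loop.

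These results concern the informational function $R_N(D)$, which is a lower bound on the rate of every block code of length $N$ with average distortion at most $D$. We do not treat infinite autoregressive order or the additional redundancy of finite-length codes.

## REFERENCES

[1] T. Berger, (1971) *Rate Distortion Theory: A Mathematical Basis for Data Compression*, Prentice Hall.

[2] R. M. Gray, (1970) "Information rates of autoregressive processes," IEEE Trans. Inform. Theory, vol. 16, pp. 412–421.

[3] T. Hashimoto and S. Arimoto, (1980) "On the rate-distortion function for the nonstationary Gaussian autoregressive process," IEEE Trans. Inform. Theory, vol. 26, pp. 478–480.

[4] R. M. Gray and T. Hashimoto, (2007) "A note on rate-distortion functions for nonstationary Gaussian autoregressive processes," arXiv:cs/0702150.

[5] J.-C. Wu, (2019) "Rate distortion study for time-varying autoregressive Gaussian process," arXiv:1910.14228.

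[6] P. Tian and V. Kostina, (2019) "Nonstationary Gauss-Markov processes: parameter estimation and dispersion," arXiv:1907.00304.

[7] E. Taşçı and V. Kostina, (2026) "Dispersion of Gaussian sources with memory," arXiv:2602.09176.

[8] M. Kac, W. L. Murdock and G. Szegő, (1953) "On the eigen-values of certain Hermitian forms," J. Rational Mech. Anal., vol. 2, pp. 767–800.

[9] L. C. Mejlbo and P. F. Schmidt, (1962) "On the eigenvalues of generalized Toeplitz matrices," Math. Scand., vol. 10, pp. 5–16.

[10] T. Ehrhardt and B. Shao, (2001) "Asymptotic behavior of variable-coefficient Toeplitz determinants," J. Fourier Anal. Appl., vol. 7, pp. 71–92.

[11] A. Bourget, A. Alvarez Loya and T. McMillen, (2016) "Spectral asymptotics for Kac-Murdock-Szegő matrices," arXiv:1610.00084.

[12] S. Mikkelsen, (2022) "Optimal semiclassical spectral asymptotics for differential operators with non-smooth coefficients," arXiv:2209.06371.

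[13] B. Simon, (2004) "The sharp form of the strong Szegő theorem," arXiv:math/0402110.

[14] L. C. Young, (1936) "An inequality of the Hölder type, connected with Stieltjes integration," Acta Math., vol. 67, pp. 251–282.
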